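# Linear Regression with Bounded Outcomes: Lower Bounds for Every Instance Distribution

Claude

*Autonomous unpublished manuscript*

Forster and Warmuth showed that linear regression with the square loss and outcomes in $[-Y,Y]$ has relative expected instantaneous loss at most $2Y^2d/T$. Here $d$ is the expected dimension of the span of $T$ i.i.d. instances. Their lower bound uses orthogonal instances. We study how far the upper bound can be improved for an arbitrary instance distribution. We show that for every distribution the instances can be rescaled, keeping their directions, so that every learner has worst-case relative loss at least $0.16\,Y^2d/T$, even if it knows the rescaled distribution. Without rescaling, we determine the minimax relative loss for every known instance distribution up to a universal factor. Finally we show that, at the price of a larger constant, Forster and Warmuth's bound remains true for their algorithm if only the instances in one worst slab $1\le|w\cdot x|\le2$ are counted. For algorithms that predict zero outside the span of the training instances, this is the best possible bound, up to a constant, among those that do not grow when instances are deleted.

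*Contents.*

0. Introduction.
1. Notation and preliminaries.
2. Known instance distributions.
3. Unknown instance distributions.
4. Lower bounds.
5. Conclusion.

Appendix A: Proof of Lemma 3.2. Appendix B: Proof of Theorem 4.2.

## 0. INTRODUCTION

A learner receives $T-1$ random examples $(x_t,y_t)$, each made of an *instance* $x_t\in\mathbb R^n$ and an *outcome* $y_t\in[-Y,Y]$. It then predicts the outcome of a new instance $x_T$. Its *relative expected instantaneous loss* is its expected square loss minus that of the best linear function. The examples are i.i.d., and the outcomes need not follow a linear model.

Forster and Warmuth [6] gave an algorithm with relative loss at most $2Y^2d/T$, where $d$ is the expected dimension of $\operatorname{span}\{x_1,\dots,x_T\}$. They emphasized that the bound involves $d$ rather than $n$, which matters when the instances are feature vectors in a large space. Their theorem thus makes a separate promise for each instance distribution. We ask how many of these promises can be improved.

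The lower bounds of Forster and Warmuth, Tsybakov [15], Shamir [14], and Mourtada, Vaškevičius, and Zhivotovskiy [12] do not answer this question, because each constructs its own instance distribution. The closest work we know is that of Mourtada [11], who found the exact minimax risk for every instance distribution in a linear model with an unrestricted weight vector. His outcomes are unbounded, and this changes the problem. For example, let the instances be uniform on the unit sphere. If the outcomes are bounded and their conditional mean is linear, then predicting zero has relative loss at most $Y^2/n$. So for $n\le T\ll n^2$, no prior on linear models gives a lower bound of order $Y^2n/T$ for these instances.

We prove three main results.

**The expected dimension is a lower bound for all directions.** The number $d$ does not depend on the lengths of the instances. We show that for every instance distribution the lengths can be chosen so that no learner guarantees less than $0.16\,Y^2d/T$ (Theorem 4.1). Hence a bound that depends only on the directions of the instances cannot beat that of [6] by more than a factor of $12.5$, for any distribution, dimension, or sample size. The constant $0.16$ can be replaced by $1-o(1)$ when $o(T)$ instances already have expected dimension $(1-o(1))d$.

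**The minimax loss for a known instance distribution.** If the lengths are given, the problem can be much easier. We determine its minimax relative loss within a factor of $120$, with no assumption on the instance distribution (Theorems 2.1 and 4.2). No single algorithm comes within a universal factor of this value for all distributions (Theorem 4.4).

**A smaller dimension for the algorithm of Forster and Warmuth.** Their algorithm benefits from the lengths without knowing the distribution. Up to a constant, $d$ can be replaced by the largest expected dimension of the instances that fall in a slab $1\le|w\cdot x|\le2$ (Theorem 3.1). This can be arbitrarily smaller than $d$. We give a matching lower bound for algorithms that predict zero outside the span of the training instances, when the adversary may delete instances (Theorem 4.3).

Section 1 fixes the notation. Sections 2 and 3 contain the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open. Two longer calculations are in the appendices.

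## 1. NOTATION AND PRELIMINARIES

All bounds scale with $Y^2$, so we set $Y=1$. We fix $T\ge2$ and write $N:=T-1$. A learning algorithm $Q$ is a measurable map from examples $z_1,\dots,z_N$ and an instance $x_T$ to a real prediction. By Jensen's inequality, randomization does not help. For a distribution $\mathcal D$ on $\mathbb R^n\times[-1,1]$, the relative loss of $Q$ is

$$
\mathrm E\big(Q(z_1,\dots,z_N,x_T)-y_T\big)^2-\inf_{w\in\mathbb R^n}\mathrm E(w\cdot x-y)^2. \tag{1}
$$

For a distribution $\mu$ on $\mathbb R^n$, let $R(Q,\mu)$ be the supremum of (1) over all $\mathcal D$ with instance distribution $\mu$. Let
$$R(\mu):=\inf_Q R(Q,\mu).$$
The algorithm in this infimum may depend on $\mu$. Taking $y=0$ shows that $R(\mu)\ge0$.

The *expected dimension* of $m$ instances and the *slab dimension* are

$$
d_m(\mu):=\mathrm E\dim\operatorname{span}\{x_1,\dots,x_m\},
$$
$$
\sigma(\mu):=\sup_{w\in\mathbb R^n}\mathrm E\dim\operatorname{span}\{x_t:\ t\le T,\ 1\le|w\cdot x_t|\le2\}.
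$$

Clearly $\sigma(\mu)\le d_T(\mu)$. A *rescaling* of $\mu$ is the distribution of $s(x)x$, where $x\sim\mu$ and $s$ is a positive measurable function. It has the same expected dimensions as $\mu$. A *thinning* of $\mu$ keeps $x$ with some probability $\theta(x)$ and otherwise replaces it by $0$. Thinning increases neither $d_T$ nor $\sigma$.

A prime denotes transposition, $A^+$ is the pseudoinverse, and $\preceq$ is the positive semi-definite order. We write $\mathrm E(X;S)$ for the expectation of $X$ times the indicator of $S$. The Euclidean norm is $\|\cdot\|$. The norm and scalar product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$.

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the square integrable linear functions. All other linear functions have infinite loss. Hence, with $f(x):=\mathrm E(y\mid x)$,

$$
\inf_w\mathrm E(w\cdot x-y)^2=\mathrm E y^2-\|\Pi f\|_\mu^2. \tag{2}
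$$

## 2. KNOWN INSTANCE DISTRIBUTIONS

Call a measurable map $u=(u_1,\dots,u_r):\mathbb R^n\to\mathbb R^r$ *admissible* if $\|u(x)\|\le1$ almost surely. The dimension $r$ is arbitrary. Put $\Sigma_u:=\mathrm E(uu')$ and

$$
\Psi(\mu):=\sup_{u\text{ admissible}}\Big(\sum_i\|\Pi u_i\|_\mu^2-N\operatorname{tr}\Sigma_u^2\Big). \tag{3}
$$

One may think of $u(x)\cdot u(\tilde x)$ as the covariance of a random conditional mean. The first term then measures what the comparator gains from it, and the second what a learner can gain from $N$ examples.

Both terms are unchanged by rotations of $\mathbb R^r$. So we can write $u_i=\sqrt{\lambda_i}\,e_i$ with $e_i$ orthonormal in $L^2(\mu)$. The expression in (3) becomes

$$
\sum_i(\lambda_ip_i-N\lambda_i^2),\qquad p_i:=\|\Pi e_i\|_\mu^2\in[0,1]. \tag{4}
$$

Here $\sum_i\lambda_i\le1$, and decreasing the $\lambda_i$ preserves admissibility.

**THEOREM 2.1.** *For every $\mu$ there is a function $L$ such that the algorithm*
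$$Q(z_1,\dots,z_N,x_T):=\frac1N\sum_{t=1}^Ny_tL(x_T,x_t)$$
*satisfies $R(Q,\mu)\le4\Psi(\mu)$.*

*Proof.* We identify a symmetric $L\in L^2(\mu\times\mu)$ with its integral operator. As an element of $L^2(\mu)$, the prediction function has mean $Lf$ and variance at most $\operatorname{tr}L^2/N$. By (2), the relative loss is at most

$$
G(L,f):=\langle f,(\Pi-2L+L^2)f\rangle+\frac1N\operatorname{tr}L^2 .
$$

We use the minimax theorem of Fan [4]: minimum and supremum can be exchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine on a convex set in its second. The set $\{L:\operatorname{tr}L^2\le2N\}$ is weakly compact. The function $G$ is convex and continuous in $L$, hence weakly lower semicontinuous. It therefore suffices to find, for every finite mixture of functions $|f_j|\le1$ with weights $\alpha_j$, an $L$ in this set with $\sum_j\alpha_jG(L,f_j)\le4\Psi(\mu)$.

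The map $u=(\sqrt{\alpha_j}f_j)_j$ is admissible. Rotate it into the form (4), and let

$$
\mathcal I:=\{i:\lambda_i>p_i/(2N)\},\qquad L(x,\tilde x):=\sum_{i\in\mathcal I}p_ie_i(x)e_i(\tilde x).
$$

Then $\operatorname{tr}L^2\le\sum_{i\in\mathcal I}p_i\le2N$. With $\tilde\lambda_i:=\min\{\lambda_i,p_i/(2N)\}$,

$$
\begin{aligned}
\sum_j\alpha_jG(L,f_j)
&=\sum_{i\notin\mathcal I}\lambda_ip_i+\sum_{i\in\mathcal I}\Big(\lambda_i(p_i^2-p_i)+\frac{p_i^2}N\Big)\\
&\le4\sum_i(\tilde\lambda_ip_i-N\tilde\lambda_i^2)\ \le\ 4\Psi(\mu).\qquad\blacksquare
\end{aligned}
$$

Since $\sum_ip_i\le n$, expression (4) is at most $n/(4N)$. So Theorem 2.1 contains the bound $R(\mu)\le n/N$ of the projection estimator (Tsybakov [15]; see also [12]). Theorem 4.2 will show that predictions linear in the outcomes are optimal up to a constant. Results of this kind for estimating a Gaussian mean are due to Donoho, Liu, and MacGibbon [2] and, up to logarithmic factors, to Juditsky and Nemirovski [9]. The idea of passing to a least favorable covariance comes from that work.

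## 3. UNKNOWN INSTANCE DISTRIBUTIONS

### 3.1. Known Results

Let $H$ be the $T\times T$ matrix with entries

$$
H_{st}:=x_s'\Big(\sum_{i=1}^Tx_ix_i'\Big)^+x_t .
$$

It is the orthogonal projection onto $\{(w\cdot x_t)_{t\le T}:w\in\mathbb R^n\}$. The number $h:=H_{TT}\in[0,1]$ is the *leverage* of the test instance, and $\mathrm Eh=d_T(\mu)/T$. The algorithm $Q_{\rm FW}$ of Forster and Warmuth predicts $(1-h)\sum_{t<T}H_{Tt}y_t$. Their Theorem 6.2 states that

$$
R(Q_{\rm FW},\mu)\le 2d_T(\mu)/T. \tag{5}
$$

Truncated least squares has relative loss at most $8n/T$ [12]. Vaškevičius and Zhivotovskiy [16] showed that least squares over a ball can miss the rate $n/T$ even for bounded instances.

### 3.2. New Bound and Proofs

**THEOREM 3.1.** *For every $\mu$,*
$$R(Q_{\rm FW},\mu)\le2760\,\sigma(\mu)/T.$$

We have not optimized the constant. The proof of (5) compares the learner with the best linear function on the sample. That function fits every instance of leverage one exactly, which a fixed comparator generally cannot do. Our first lemma keeps track of the difference.

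We need the following case of the Woodbury formula. If $B$ is positive definite and $k_{st}:=x_s'B^{-1}x_t$, then

$$
x_1'(B+x_1x_1'+x_2x_2')^{-1}x_2=\frac{k_{12}}{(1+k_{11})(1+k_{22})-k_{12}^2}. \tag{6}
$$

**LEMMA 3.1.** *For every $\mu$,*

$$
R(Q_{\rm FW},\mu)\le\mathrm E\big(h(1-h)\big)+\sup_w\mathrm E\Big(h\,\big(2|w\cdot x_T|-|w\cdot x_T|^2\big)\Big).
$$

*Proof.* Fix $w$ with finite loss. Let $y$ be the vector of the $T$ outcomes, and put $\varepsilon_t:=y_t-w\cdot x_t$ and $\zeta_t:=\sum_{s\ne t}H_{ts}y_s$. When example $t$ is left out, the prediction for it is $\hat y_t=(1-H_{tt})\zeta_t$. As in [6],

$$
(\hat y_t-y_t)^2-((Hy)_t-y_t)^2=(2H_{tt}-H_{tt}^2)(y_t^2-\zeta_t^2).
$$

Moreover $\|Hy-y\|^2=\|\varepsilon\|^2-\varepsilon'H\varepsilon$. Therefore

$$
\sum_t(\hat y_t-y_t)^2-\|\varepsilon\|^2\le\sum_t\big((2H_{tt}-H_{tt}^2)y_t^2-H_{tt}\varepsilon_t^2\big)-\sum_{s\ne t}H_{st}\varepsilon_s\varepsilon_t. \tag{7}
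$$

We claim that $\mathrm E(H_{12}\varepsilon_1\varepsilon_2)\ge0$. Apply (6) to $B:=\gamma I+\sum_{t\ge3}x_tx_t'$ with $\gamma>0$. With $a_t:=(1+k_{tt})^{-1/2}$ and $v_t:=a_tB^{-1/2}x_t$, expression (6) equals

$$
a_1a_2\sum_{j\ge0}(v_1\cdot v_2)^{2j+1}.
$$

Given $B$, the first two examples are i.i.d., so

$$
\mathrm E\big(\varepsilon_1\varepsilon_2a_1a_2(v_1\cdot v_2)^{2j+1}\mid B\big)=\big\|\mathrm E\big(\varepsilon_1a_1v_1^{\otimes(2j+1)}\mid B\big)\big\|^2\ge0 .
$$

The terms of the series have a common sign, and their sum has absolute value at most $1$. By dominated convergence we may sum over $j$ and then let $\gamma\to0$. This proves the claim.

Now take expectations in (7) and divide by $T$. By exchangeability, the loss of $Q_{\rm FW}$ exceeds that of $w$ by at most

$$
\mathrm E\Big(h(1-h)y_T^2+h\big(2y_T\,w\cdot x_T-(w\cdot x_T)^2\big)\Big).\qquad\blacksquare
$$

Each of the two terms in Lemma 3.1 is at most $\mathrm Eh$, which gives (5) again. Theorem 3.1 follows from the next lemma, proved in Appendix A.

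**LEMMA 3.2.** *The first term in Lemma 3.1 is at most $2728\,\sigma(\mu)/T$, and the second is at most $32\,\sigma(\mu)/T$.*

To see how much smaller $\sigma$ can be than $d_T$, take any distribution and multiply each instance by $4^j$, with $j$ independent and uniform on $\{1,\dots,J\}$. This does not change $d_T$. Every slab now has probability at most $1/J$, so $\sigma\le T/J$. If the instances in a $k$-dimensional subspace are left unchanged, then $\sigma\le k+T/J$. In particular, the expected dimension can only be a lower bound if the lengths are chosen suitably.

## 4. LOWER BOUNDS

We first show that suitable lengths always exist.

**THEOREM 4.1.** *Every distribution $\mu$ on $\mathbb R^n$ has a rescaling $\nu$, supported in the unit ball, with*
$$R(\nu)\ge0.16\,\frac{d_T(\mu)}T.$$
*For every integer $1\le m\le T$ it also has such a rescaling with*
$$R(\nu)\ge\Big(1-\frac52\sqrt{\frac mT}\Big)\frac{d_m(\mu)}T.$$

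The lengths come from a relative of the radial isotropic position of Barthe [1] and Forster [5]. That position need not exist when low-dimensional subspaces carry much probability. We use instead a regularized form of the equation that defines Maronna's scatter estimators [10], and relate its solution to the expected dimension.

**LEMMA 4.1.** *For every $\mu$, $m\ge1$, and $\epsilon>0$ there are a positive measurable function $s$ and an invertible matrix $P$ such that $\|s(x)x\|\le1$ and $u:=s(x)Px$ satisfies*

$$
\|u\|\le1,\qquad\mathrm E(uu')\preceq\frac1mI,\qquad\mathrm E\|u\|^2\ge\frac{d_m(\mu)-\epsilon}m .
$$

*Proof.* After a first rescaling we may assume $\|x\|\le1$. For $\gamma\in(0,1]$ the map

$$
A\mapsto\gamma I+m\,\mathrm E\frac{xx'}{1+x'A^{-1}x}
$$

is continuous and sends the compact convex set $\{\gamma I\preceq A\preceq(\gamma+m)I\}$ into itself. By Brouwer's theorem it has a fixed point $A_\gamma$. Let

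$$
k_\gamma(x):=x'A_\gamma^{-1}x,\qquad u_\gamma:=(1+k_\gamma)^{-1/2}A_\gamma^{-1/2}x .
$$

Then $\|u_\gamma\|^2=k_\gamma/(1+k_\gamma)$ and $m\,\mathrm E(u_\gamma u_\gamma')=I-\gamma A_\gamma^{-1}$. This gives the first two properties.

Let $\gamma\to0$ along a sequence for which $A_\gamma$ converges to some $A_0$, and let $F$ be the range of $A_0$. For every $\delta>0$,

$$
\liminf k_\gamma(x)\ge x'(A_0+\delta I)^{-1}x\ge\operatorname{dist}(x,F)^2/\delta .
$$

So $k_\gamma\to\infty$ outside $F$. Dominated convergence gives

$$
\mathrm E(\|u_\gamma\|^2;\,x\notin F)\to\mu(F^c),\qquad B_\gamma:=m\,\mathrm E\Big(\frac{xx'}{1+k_\gamma};\,x\in F\Big)\to A_0 .
$$

It follows that

$$
m\,\mathrm E(\|u_\gamma\|^2;\,x\in F)=\operatorname{tr}(A_\gamma^{-1}B_\gamma)\ge\operatorname{tr}\big((A_\gamma+\delta I)^{-1}B_\gamma\big)\to\operatorname{tr}\big((A_0+\delta I)^{-1}A_0\big).
$$

The last expression tends to $\dim F$ as $\delta\to0$. Hence

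$$
\liminf m\,\mathrm E\|u_\gamma\|^2\ge\dim F+m\,\mu(F^c)\ge d_m(\mu).
$$

The final inequality holds because the dimension of a sample is at most $\dim F$ plus the number of its instances outside $F$. ∎

*Proof of Theorem 4.1.* We may assume that $\mu$ is not concentrated at $0$, so that $d_m(\mu)>0$. Let $\nu$ be the rescaling from Lemma 4.1. Note that $u$ is a linear function of the rescaled instance. Draw $w$ from the Gaussian distribution with mean $0$ and covariance $\tau I$. Given $w$, let the outcomes be $\pm1$ with

$$
\Pr(y\mid u,w)=\frac{1+y\sin(w\cdot u)}2 .
$$

Using $w\cdot u$ as the comparator, the relative loss of a prediction $\hat y$, averaged over $w$, is at least

$$
\mathrm E\big(\hat y-\sin(w\cdot u_T)\big)^2-\mathrm E\big(w\cdot u-\sin(w\cdot u)\big)^2. \tag{8}
$$

Since $|a-\sin a|\le|a|^3/6$, the second expectation is at most $\frac{15}{36}\tau^3\,\mathrm E\|u\|^6\le\frac5{12}\tau^3\,\mathrm E\|u\|^2$.

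We bound the first expectation by the van Trees argument (see Gill and Levit [7]). We may assume $|\hat y|\le1$. Given the instances, consider the joint density of $w$ and $y_1,\dots,y_N$. It is smooth in $w$ and almost everywhere positive, and the gradient of its logarithm is

$$
S=-\frac w\tau+\sum_{t=1}^N\frac{y_t\cos(w\cdot u_t)}{1+y_t\sin(w\cdot u_t)}\,u_t .
$$

Given the instances and almost any $w$, the fractions in the sum are independent with mean $0$ and variance $1$. Thus

$$
\mathrm E(SS')=\frac1\tau I+N\,\mathrm E(uu')\preceq\Big(\frac1\tau+\frac Tm\Big)I .
$$

Fix the test instance. Since $\hat y$ is a function of the data only, integration by parts in $w$ gives

$$
\mathrm E\Big(\big(\hat y-\sin(w\cdot u_T)\big)\,u_T\cdot S\Big)=\|u_T\|^2\,\mathrm E\cos(w\cdot u_T)=\|u_T\|^2e^{-\tau\|u_T\|^2/2}.
$$

By the Cauchy–Schwarz inequality, the expected squared error at this instance is at least $e^{-\tau}\|u_T\|^2/(1/\tau+T/m)$. Averaging over the test instance and using (8),

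$$
R(\nu)\ge\Big(\frac{e^{-\tau}}{1/\tau+T/m}-\frac5{12}\tau^3\Big)\mathrm E\|u\|^2 .
$$

For $m=T$ and $\tau=1/3$ the bracket exceeds $0.163$. For $\tau=\sqrt{m/T}$ it equals

$$
\frac mT\Big(\frac{e^{-\tau}}{1+\tau}-\frac5{12}\tau\Big)\ge\frac mT\Big(1-\frac{29}{12}\tau\Big).
$$

Both claims follow by taking $\epsilon$ small in Lemma 4.1. (The second is trivial when its right side is not positive.) ∎

Together with (5), this shows that for every $\mu$,

$$
0.16\,\frac{d_T(\mu)}T\ \le\sup_{\nu\text{ a rescaling of }\mu}R(\nu)\ \le\ 2\,\frac{d_T(\mu)}T .
$$

Suppose that $n\le T$ and that every proper subspace has probability zero. Then $d_n(\mu)=n$, and the supremum lies between $(1-\frac52\sqrt{n/T})\,n/T$ and $n/(T-1)$. So the constant $1$, which Forster and Warmuth obtained for orthogonal instances and fixed $n$, is the exact constant for all these distributions, uniformly as $n/T\to0$.

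Next we keep the lengths as they are.

**THEOREM 4.2.** *For every $\mu$,*
$$\Psi(\mu)/30\le R(\mu)\le4\Psi(\mu).$$

The upper bound is Theorem 2.1. For the lower bound we again use the sine of a Gaussian process, now built from an admissible map in (3). The conditional mean may then be far from linear, and the error estimate in (8) is no longer adequate. We bound the gains of the comparator and of the learner separately. The proof is in Appendix B.

We turn to the slab dimension. Call an algorithm *cautious* if it predicts $0$ whenever $x_T\notin\operatorname{span}\{x_1,\dots,x_N\}$. The algorithm $Q_{\rm FW}$ is cautious [6, Sect. 6.2]. So is every algorithm that is odd in $x_T$ and invariant under a common invertible linear map of the instances, because such a map can fix the span and send $x_T$ to $-x_T$.

**THEOREM 4.3.** *Every $\mu$ has a thinning $\nu$ such that every cautious algorithm $Q$ satisfies $R(Q,\nu)\ge\sigma(\mu)/(6T)$.*

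*Proof.* We may assume $\sigma(\mu)>0$. Choose $w$ that attains $\sigma(\mu)$ up to $\epsilon$, and replace all instances outside its slab by $0$. Apply Lemma 4.1 to the result with $m=T$, so that $T\,\mathrm E\|u\|^2\ge\sigma(\mu)-2\epsilon$. For every subspace $F$, projecting $u$ onto $PF$ shows that

$$
\mathrm E(\|u\|^2;\,x\in F)\le\dim F/T. \tag{9}
$$

Keep $x$ with probability $\frac49\|u\|^2$, and let $p:=\frac49\mathrm E\|u\|^2$. Give each kept instance the outcome $\operatorname{sign}(w\cdot x)$, and give the zero instance the outcome $0$. The comparator $\frac23w$ has loss at most $p/9$.

The span of the training instances has expected dimension at most $Tp$. By (9), the test instance is kept and lies in this span with probability at most $\frac49p$. So a cautious algorithm has loss at least $\frac59p$. Its relative loss is at least $\frac49p=\frac{16}{81}\mathrm E\|u\|^2$. Since $\frac{16}{81}>\frac16$, the theorem follows for small $\epsilon$. ∎

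Consequently, suppose that a bound $b(\mu)$ holds for all $\mu$ for some cautious algorithm and does not increase under thinning. Then $b(\mu)\ge\sigma(\mu)/(6T)$ for every $\mu$. By Theorem 3.1, $Q_{\rm FW}$ satisfies every such bound up to a universal factor.

Finally, the knowledge of $\mu$ in Theorem 2.1 is essential.

**THEOREM 4.4.** *Let $2\le n\le T$. For every algorithm $Q$ there is a distribution $\mu$ on $\mathbb R^n$ with $R(\mu)\le3/T$ and $R(Q,\mu)\ge n/(7T)$.*

*Proof.* Apply Theorem 4.1 to the uniform distribution on the sphere. This gives a distribution $\mathcal D$ with instances in the unit ball and a vector $w$ whose loss is smaller than that of $Q$ by more than $0.15\,n/T$. By continuity we may take $w\ne0$.

With probability $\eta$, replace the example by $(Ke,0)$, where $e$ is uniform on an orthonormal basis of $w^\perp$. Let $\mu$ be the new instance distribution. The loss of $w$ does not increase, and the loss of $Q$ is at least $(1-\eta)^T$ times its old value. So we can fix $0<\eta\le1/(2T)$ such that $R(Q,\mu)\ge n/(7T)$ for all $K$.

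Now allow arbitrary outcomes. Let $v$ be a comparator with loss at most $1$, and let $v^\perp$ be its component in $w^\perp$. From $\mathrm E(v\cdot x)^2\le4$ we get $\|v^\perp\|\le\delta:=2\sqrt{n/\eta}/K$. Removing $v^\perp$ increases the loss by at most $2\delta+\delta^2$ on the old instances and by at most $\eta$ on the new ones. Running $Q_{\rm FW}$ on the one-dimensional instances $w\cdot x$ therefore shows that $R(\mu)\le2/T+\eta+2\delta+\delta^2$. This is at most $3/T$ for large $K$. ∎

## 5. CONCLUSION

For every distribution of directions, the bound of Forster and Warmuth is optimal within a factor of $12.5$ when the lengths are chosen adversarially. Any larger improvement must use the lengths. For a learner that knows the instance distribution, the possible improvement is described by $\Psi$. For cautious learners and bounds that do not increase under thinning, it is described by the slab dimension.

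We have not addressed the conjecture of [6] that the worst-case constant $2$ can be replaced by $1$ when the instance distribution is unknown. The best constant in the first part of Theorem 4.1 is also open. It would be interesting to describe all bounds that a single algorithm can achieve when it is not required to be cautious.

## APPENDIX A: PROOF OF LEMMA 3.2

### Shells

Put $D:=8\sigma(\mu)$. A *shell* is a measurable subset of $\{x:1\le x'Mx\le4\}$ for some positive semi-definite $M$. For a measurable set $S$, let $d(S)$ be the expected dimension of those $x_1,\dots,x_T$ that lie in $S$. Let

$$
\phi(S):=\min_F\big(\dim F+T\mu(S\setminus F)\big),
$$

where $F$ ranges over subspaces. This quantity is familiar from the theory of matroid polytopes (Edmonds [3]). The minimum exists because $F\mapsto\mu(S\cap F)$ is upper semicontinuous on each Grassmannian. We claim that

$$
\phi(S)\le D\quad\text{for every shell }S. \tag{10}
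$$

Let $F$ be the span of the sample instances in $S$. Then $\mathrm E\mu(S\setminus F)$ is the expected increase in dimension caused by one more instance. These increments do not grow with the sample size, so $T\,\mathrm E\mu(S\setminus F)\le d(S)$. Hence $\phi(S)\le2d(S)$.

Next let $w$ be centered Gaussian with covariance $M$. For $x\in S$, the standard deviation of $w\cdot x$ lies in $[1,2]$, and so $\Pr(1\le|w\cdot x|\le2)\ge1/4$. (This probability is unimodal in the standard deviation and exceeds $0.27$ at both ends.) Applying this to a basis chosen among the sample instances in $S$ gives $d(S)\le4\sigma(\mu)$. This proves (10).

Suppose that $0\le\theta\le1$, $c\ge1$, and $T\,\mathrm E(\theta;F)\le c\dim F$ for all subspaces $F$. Splitting a shell $S$ along the minimizer in $\phi(S)$ gives

$$
T\,\mathrm E(\theta;S)\le cD. \tag{11}
$$

### Leverages

Let $A:=\sum_{t\le N}x_tx_t'$. Put $k(x):=x'A^+x$ if $x$ is in the range of $A$, and $k(x):=\infty$ otherwise. For $x_T=x$ we have $h=k/(1+k)$ and $h(1-h)=\varphi(k)$, where $\varphi(k):=k/(1+k)^2$ and $\varphi(\infty):=0$. Taking expectations over $A$, define

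$$
\bar h(x):=\mathrm Eh,\qquad g(x):=\mathrm E\varphi(k),\qquad p(x):=\Pr(k>1),\qquad\kappa(x):=\mathrm E(k;\,k\le1).
$$

Then $g\le\bar h\le p+\kappa$.

In any sample, the leverages of the instances in a subspace $F$ sum to at most $\dim F$. Indeed, the sum is the trace of a matrix of rank at most $\dim F$ with eigenvalues in $[0,1]$. Therefore

$$
T\,\mathrm E(\bar h;F)\le\dim F. \tag{12}
$$

Removing training instances cannot decrease $k$. Considering two disjoint subsamples of size $\lfloor N/2\rfloor$, we see that $\sqrt{p(x)}$ is at most the probability that $k(x)>1$ for one such subsample. This is at most twice the corresponding expected leverage. Apply (12) with $\lfloor N/2\rfloor+1\ge T/2$ in place of $T$ to get

$$
T\,\mathrm E(\sqrt p\,;F)\le4\dim F. \tag{13}
$$

### The Second Term

The function $2|w\cdot x|-|w\cdot x|^2$ is not positive outside the shells $\{2^{-j}\le|w\cdot x|\le2^{1-j}\}$, $j\ge0$. On shell $j$ it is at most $\min\{1,2^{2-j}\}$, and these numbers sum to $4$. By (11) and (12), the second term in Lemma 3.1 is at most $4D/T=32\sigma(\mu)/T$.

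The first term is $\mathrm Eg$. We bound it separately on $X_1:=\{x:p(x)\ge\bar h(x)/2\}$ and on its complement $X_0$.

### The First Term on $X_1$

Let $J$ be a power of two. Let $k_1,\dots,k_J$ be independent copies of the random function $k$, and let $K$ be their sum. Each set $\{4^j\le K\le4^{j+1}\}$, $j\in\mathbb Z$, is a shell. The suprema of $\varphi$ over the intervals $[4^j,4^{j+1}]$ sum to at most $7/6$. So by (11) and (13), every realization of $K$ satisfies

$$
T\,\mathrm E_x\big(\sqrt{p(x)}\,\varphi(K(x))\big)\le5D. \tag{14}
$$

Since $1+K\le\prod_i(1+k_i)$, we have

$$
\varphi(K)\ge\sum_i\varphi(k_i)\prod_{l\ne i}(1+k_l)^{-2}.
$$

Let $X_{1,J}$ be the part of $X_1$ where $1/(2J)<\bar h\le1/J$. For $x\in X_{1,J}$, independence and Jensen's inequality give

$$
\mathrm E\varphi(K(x))\ge Jg(x)(1-\bar h(x))^{2(J-1)}\ge e^{-2}Jg(x).
$$

Also $\sqrt{p(x)}\ge1/(2\sqrt J)$ there. Averaging (14) over $K$ yields $T\,\mathrm E(g;X_{1,J})\le10e^2D/\sqrt J$. Summing over $J=1,2,4,\dots$,

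$$
T\,\mathrm E(g;X_1)\le253D. \tag{15}
$$

### A Subspace Close to the Instances of Small Leverage

Fix $A$, and give its range $W$ the Euclidean norm $\sqrt{k(x)}$. We show that there is a subspace $F\subseteq W$ with

$$
\dim F\le D,\qquad T\,\mathrm E_x\big(\operatorname{dist}(x,F)^2;\,k(x)\le1\big)\le6D. \tag{16}
$$

Start with $F_0:=\{0\}$. Given $F_0\subseteq\dots\subseteq F_j$, define

$$
q_j(x):=\sum_{i=0}^j2^i\operatorname{dist}(x,F_i)^2,\qquad S_j:=\{x\in W:1\le q_j(x)\le4\}.
$$

The set $S_j$ is a shell. Let $F_{j+1}\subseteq W$ be a subspace that attains $\phi(S_j)$ and contains $F_j$.

We must check that the last requirement can be met for $j\ge1$. On $F_j$ we have $q_j=q_{j-1}$, so $S_j\cap F_j=S_{j-1}\cap F_j$. Let $G$ be any subspace of $W$. Comparing $F_j$ with $F_j\cap G$ in the definition of $\phi(S_{j-1})$ gives

$$
\dim(F_j+G)-\dim G=\dim F_j-\dim(F_j\cap G)\le T\mu\big((S_j\cap F_j)\setminus G\big).
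$$

Hence $F_j+G$ is at least as good as $G$ in the definition of $\phi(S_j)$, as required.

Let $F:=\bigcup_jF_j$. By (10), $\dim F\le D$ and $T\mu(S_j\setminus F)\le D$ for all $j$. Consider $x\in W\setminus F$ with $k(x)\le1$. We have $q_0(x)\le1$, $q_{j+1}(x)\le3q_j(x)$, and $q_j(x)\to\infty$. So $1\le q_j(x)\le3$ for some $j$. For this $j$, $x\in S_j\setminus F$ and $\operatorname{dist}(x,F)^2\le3\cdot2^{-j}$. Summing over $j$ proves (16).

### The First Term on $X_0$

Write $\xi:=(A^+)^{1/2}x$, and let

$$
B:=T\,\mathrm E_x\big(\xi\xi';\ x\in X_0,\ k(x)\le1\big),\qquad b:=\mathrm E\operatorname{tr}B=T\,\mathrm E(\kappa;X_0).
$$

On $X_0$ we have $\bar h\le2\kappa$. Split the trace of $B$ along the image of the subspace in (16). The Cauchy–Schwarz inequality gives

$$
\operatorname{tr}B\le6D+\sqrt{D\operatorname{tr}B^2}. \tag{17}
$$

To bound $\operatorname{tr}B^2$, add two independent instances $x_T,x_{T+1}$ to the training instances. Let $\tilde H$ be the projection matrix of these $T+1$ instances. If $k(x_T)\le1$ and $k(x_{T+1})\le1$, then (6), applied on $W$, gives

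$$
(x_T'A^+x_{T+1})^2\le16\tilde H_{T,T+1}^2 .
$$

Also $\sum_{t\ne T}\tilde H_{Tt}^2\le\tilde H_{TT}\le h$. Given $x_T$, the other $T$ instances are exchangeable, so $T\,\mathrm E(\tilde H_{T,T+1}^2\mid x_T)\le\bar h(x_T)$. Therefore

$$
\mathrm E\operatorname{tr}B^2\le16T\,\mathrm E(\bar h;X_0)\le32b.
$$

Taking expectations in (17) gives $b\le6D+\sqrt{32Db}\le22D+b/2$. Thus $b\le44D$ and

$$
T\,\mathrm E(g;X_0)\le2b\le88D.
$$

Together with (15), this shows that $T\,\mathrm Eg\le341D=2728\,\sigma(\mu)$. ∎

## APPENDIX B: PROOF OF THEOREM 4.2

### The Prior

Let $u$ be admissible and in the form (4). Terms with $\lambda_i>1/N$ are negative, so we may drop them and assume $\Sigma:=\Sigma_u\preceq I/N$. Let $\tau:=1/28$, and let $w$ be centered Gaussian in $\mathbb R^r$ with covariance $\tau I$. Given $w$, the outcomes are $\pm1$ with conditional mean

$$
f_w(x):=\alpha(x)\sin(w\cdot u(x)),\qquad\alpha(x):=e^{-\tau(1-\|u(x)\|^2)/2}\le1 .
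$$

### The Comparison Term

The Gaussian characteristic function gives

$$
\mathrm E_w\big(f_w(x)f_w(\tilde x)\big)=e^{-\tau}\sinh\big(\tau\,u(x)\cdot u(\tilde x)\big).
$$

Every power of $u(x)\cdot u(\tilde x)$ is a positive semi-definite kernel. Keeping only the linear term of the series, we obtain $\mathrm E_w\langle f_w,e\rangle^2\ge\tau e^{-\tau}\sum_i\langle u_i,e\rangle^2$ for every $e\in L^2(\mu)$. Sum over an orthonormal basis of the range of $\Pi$ and use $e^{-\tau}\ge27\tau$. This gives

$$
\mathrm E_w\|\Pi f_w\|_\mu^2\ge27\tau^2\sum_i\|\Pi u_i\|_\mu^2. \tag{18}
$$

### Loss of the Bayes Optimal Algorithm

Let $m_t:=\mathrm E(y_{t+1}\mid z_1,\dots,z_t,x_{t+1})$, where $w$ is integrated out, and let $\beta_t:=\mathrm Em_t^2$. Averaged over the prior, every algorithm has loss at least $1-\beta_N$. By exchangeability and Jensen's inequality, $\beta_t$ is non-decreasing in $t$.

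Let $\mathcal P$ be the resulting distribution of $2N$ examples. Let $\mathcal P_0$ be their distribution when the outcomes are independent fair signs. The chain rule for relative entropy and Pinsker's inequality give

$$
\mathrm{KL}(\mathcal P\,\|\,\mathcal P_0)\ge\frac12\sum_{t=0}^{2N-1}\beta_t\ge\frac N2\beta_N. \tag{19}
$$

We bound the relative entropy by the second moment method for mixtures (see Ingster and Suslina [8]). If $v$ is an independent copy of $w$, then

$$
\mathrm{KL}(\mathcal P\,\|\,\mathcal P_0)\le\ln\mathrm E_{\mathcal P_0}\Big(\frac{d\mathcal P}{d\mathcal P_0}\Big)^2=\ln\mathrm E\big(1+\langle f_w,f_v\rangle\big)^{2N}\le\ln\mathrm Ee^{2N\langle f_w,f_v\rangle}. \tag{20}
$$

We use the following case of the Maurey–Pisier inequality [13, Theorem 2.2]. If $G$ is continuously differentiable with bounded gradient, and $w,\tilde w$ are i.i.d. centered Gaussian vectors, then

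$$
\mathrm E\exp\big(G(w)-\mathrm EG(w)\big)\le\mathrm E\exp\Big(\frac\pi2\nabla G(w)\cdot\tilde w\Big).
$$

Apply it first in $w$ and then in $v$. Both times the function is odd and so has mean zero. We get

$$
\mathrm Ee^{2N\langle f_w,f_v\rangle}\le\mathrm E\exp\Big(\frac{\pi^2}2N\,\tilde w'B\tilde v\Big),\qquad B:=\mathrm E_x\big(\alpha^2\cos(w\cdot u)\cos(v\cdot u)\,uu'\big).
$$

Since $-\Sigma\preceq B\preceq\Sigma$, the eigenvalues $b_i$ of $B$ satisfy $|b_i|\le1/N$. They also satisfy $\sum_ib_i^2\le\operatorname{tr}\Sigma^2$, because $\operatorname{tr}((\Sigma-B)(\Sigma+B))\ge0$. Given $w$ and $v$, the expectation over $\tilde w$ and $\tilde v$ is

$$
\prod_i\Big(1-\frac{\pi^4}4N^2\tau^2b_i^2\Big)^{-1/2}\le\exp\big(13\tau^2N^2\operatorname{tr}\Sigma^2\big).
$$

Here we used $\pi^4/4\le25$ and $-\ln(1-a)\le\frac{26}{25}a$ for $0\le a\le25\tau^2$. With (19) and (20) this gives

$$
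\beta_N\le26\tau^2N\operatorname{tr}\Sigma^2. \tag{21}
$$

### Lower Bound on the Relative Loss

By (2), (18), and (21), the relative loss of every algorithm, averaged over the prior, is at least

$$
\mathrm E_w\|\Pi f_w\|_\mu^2-\beta_N\ge27\tau^2\Big(\sum_i\|\Pi u_i\|_\mu^2-N\operatorname{tr}\Sigma^2\Big).
$$

Since $27\tau^2>1/30$, taking the supremum over $u$ gives $R(\mu)\ge\Psi(\mu)/30$. ∎
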